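# EXACT PARAMETER CONDITIONS FOR THE HALPERN-LIONS-REICH-LIKE ITERATION IN TWO CLASSES OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two classes of Banach spaces, we determine all parameters for which the iteration $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n$, with $T$ nonexpansive, converges to the limit of Browder's curve whenever that limit exists. The first class consists of the spaces with a uniformly Gâteaux differentiable norm, with $T$ defined on the whole space. Here the condition is that $\sum\alpha_n=\infty$ and that the weights of the iteration are asymptotically shift invariant against every translation invariant family of sequences that can be forecast with boundedly many mistakes. The second class consists of all Banach spaces, with $T$ defined on any closed convex set. Here the condition is an explicit property of one scalar sequence, together with $\sum\alpha_n=\infty$. No regularity or growth of the parameters is assumed.

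**Key Words and Phrases:** Halpern-Lions-Reich-like algorithm, acceptable parameters, nonexpansive mapping, uniformly Gâteaux differentiable norm, mistake bound, Tauberian theorem.

**2020 Mathematics Subject Classification:** 47H09, 47J26, 46B03, 47A35.

## 1. Introduction

In 1967, Halpern [7] proposed to approximate a fixed point of a nonexpansive self-mapping $T$ of a closed convex subset of a Hilbert space by
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad n\ge0. \tag{1.1}$$
He used the word *acceptable* for the sequences $\{\alpha_n\}$ that always give strong convergence, and found two necessary conditions:

(H1) $\alpha_n\to0$;

(H2) $\sum\alpha_n=\infty$.

These are not sufficient (Suzuki [19]). They become sufficient when any one of the following is added:

(L1) $|\alpha_{n+1}-\alpha_n|=o(\alpha_{n+1}^2)$ (Lions [9]);

(W1) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ (Wittmann [21]);

(R1) $\{\alpha_n\}$ decreases (Reich [15]);

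(X1) $\alpha_n/\alpha_{n+1}\to1$ (Xu [22]).

In Banach spaces the limit is identified through *Browder's curve*
$$z_t=tu+(1-t)Tz_t,\qquad 0<t\le1. \tag{1.2}$$
Reich [14] showed that $z_t$ converges as $t\to0$ if the space is uniformly smooth and $T$ has a fixed point. Shioji and Takahashi [17] assumed only that the norm is uniformly Gâteaux differentiable and that $z_t$ converges. They proved that (1.1) has the same limit under (H1), (H2) and (W1).

The Halpern-Lions-Reich-like algorithm is
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n,\qquad \alpha_n+\beta_n+\gamma_n=1. \tag{1.3}$$
Convergence theorems that allow $\gamma_n\to0$ were announced in [8, 23] and refuted in [20, 16]. Al-Rumaih, Chebbi and Xu [1] located the error in [23]. They proved convergence in uniformly smooth spaces under (H1), (H2) and $\beta_n\to\beta\in(0,1)$; see also [4, 18]. They also recorded the search for necessary and sufficient conditions for (1.1) as an open problem. Recent papers such as [3, 6] give rates for particular classes of parameters.

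We solve a Banach space form of this problem, for (1.3) with arbitrary parameters, in two settings. In both, $z_t$ is assumed to converge and $x_n$ is required to have the same limit.

Section 3 treats spaces with a uniformly Gâteaux differentiable norm and mappings defined on the whole space. We show that every orbit of a nonexpansive mapping, observed through the duality map in one direction, can be forecast with a bounded number of mistakes. Conversely, every translation invariant family of sequences with this property is realized by a linear contraction on such a space. This gives an exact criterion that refers to no Banach space (Theorem 3.3). It yields a sharp threshold for anchoring at random times: density $n^{-o(1)}$ is acceptable, and density $n^{-a}$ with $0<a<1$ is not.

Section 4 drops smoothness altogether and allows any closed convex domain. The exact condition is that a certain scalar sequence tends to zero and is locally close to a step sequence with boundedly many steps (Theorem 4.2). In particular, Lions' condition remains sufficient, even with $O$ in place of $o$. Conditions (W1), (R1), (X1) and the hypotheses of [1] do not.

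Necessity always refers to the whole class. For the smaller class of uniformly smooth spaces we prove only sufficiency, except when $\limsup\gamma_n<1$ (Corollary 3.4).

Several tools are borrowed. The trees of Section 2 are a time-ordered variant of those of Littlestone [10] and Rakhlin, Sridharan and Tewari [13], and Lemma 2.5 adapts the expert construction of [2, 13]. Renorming by martingales goes back to Pisier [11]; see Raja [12] for related uniformly Gâteaux renormings. When $\beta_n=0$, the sufficiency half of Theorem 4.2 is close to Ziliotto's Tauberian theorems for stochastic games [24, 25], which use piecewise constant weights. The new points in that theorem are the third parameter and the necessity of the condition for each individual sequence.

## 2. Preliminaries

All spaces are real. A *triple* consists of nonnegative sequences with $\alpha_n+\beta_n+\gamma_n=1$ and $\alpha_n<1$. If $z_t\to q$ as $t\to0$, then $Tq=q$.

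**Definition 2.1** A triple is *acceptable* for a class of Banach spaces if the following holds for every $X$ in the class, every nonexpansive $T:X\to X$ and all $u,x_0\in X$: if $z_t\to q$ in norm, then the sequence (1.3) converges to $q$ in norm. It is *acceptable on convex sets* if the same holds for nonexpansive self-mappings of every closed convex $C\subset X$, with $u,x_0\in C$.

The first notion covers self-mappings of nonexpansive retracts, since one can compose with the retraction. Hence the two notions agree for Hilbert spaces.

Define polynomials in a variable $\zeta$ by
$$P_0=1,\qquad P_{n+1}=\alpha_n+(\beta_n+\gamma_n\zeta)P_n. \tag{2.1}$$
If $T$ is linear and $x_0=u$, then $x_n=P_n(T)u$. The constant terms $\tau_n=P_n(0)\in[0,1]$ satisfy
$$\tau_0=1,\qquad \tau_{n+1}=\alpha_n+\beta_n\tau_n. \tag{2.2}$$
The identity and the zero mapping of $\mathbb R$ show that (H2) and $\tau_n\to0$ are necessary for acceptability. The latter condition implies (H1).

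For an interval of integers $I=[a,b)$, put $\alpha(I)=\sum_{n\in I}\alpha_n$. We call $I$ a *window* if $\alpha(I)\le1$. By (2.2),
$$\sum_{n\in I}\gamma_n\tau_n=\sum_{n\in I}\alpha_n(1-\tau_n)+\tau_a-\tau_b, \tag{2.3}$$
which is at most $2$ on a window.

A norm is *uniformly Gâteaux differentiable* (UG) if, for each $e$,
$$\|x+se\|+\|x-se\|-2\|x\|=o(s)\quad\text{uniformly for }\|x\|=1.$$
The duality map $J$ is then single-valued and norm-to-weak\* uniformly continuous on bounded sets. We also use the standard inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.4}$$

**Theorem 2.2** [5] Let $T$ be a nonexpansive self-mapping of a bounded convex subset $B$ of a normed space. If $y_0\in B$ and $y_{n+1}=(1-\lambda_n)y_n+\lambda_nTy_n$ with $\lambda_n\in[0,1]$, then
$$\|y_n-Ty_n\|\le \operatorname{diam}(B)\Big(\pi\sum_{i<n}\lambda_i(1-\lambda_i)\Big)^{-1/2}.$$

**Lemma 2.3** Assume (H1) and (H2), and let $r_n\ge0$. Suppose that, for each $\varepsilon>0$, we have $r_b\le\exp(-\alpha(I))r_a+\varepsilon$ for all windows $I=[a,b)$ with $a$ large. Then $r_n\to0$.

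**Proof.** Cut a tail of $\mathbb N$ into windows with $\alpha(I)\ge1/2$. Along their endpoints, $\limsup r_n\le3\varepsilon$. Hence $\limsup r_n\le4\varepsilon$. $\square$

A *signal* is a function $f:\mathbb Z\to[-1,1]$. A *family* is a nonempty translation invariant set of signals. For a polynomial $Q=\sum c_k\zeta^k$ and a family $\mathcal F$, put
$$\langle Q,f\rangle=\sum_kc_kf(-k),\qquad |Q|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle Q,f\rangle|,\qquad \|Q\|_1=\sum_k|c_k|.$$
Then $|\zeta Q|_{\mathcal F}=|Q|_{\mathcal F}\le\|Q\|_1$.

Let $\omega$ be uniformly distributed on $\{-1,1\}^d$. A sequence $(h_i)_{i\le d}$ is *causal* if each $h_i$ is a function of $\omega_1,\dots,\omega_{i-1}$. A *schedule* is a causal sequence of integers $k_1\le\dots\le k_d$.

**Definition 2.4** An *$\varepsilon$-tree of depth $d$* in a set of signals consists of a schedule $(k_i)$, a causal real sequence $(r_i)$, and members $f_\omega$ of the set, such that
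$$\omega_i\big(f_\omega(k_i)-r_i\big)\ge\varepsilon\qquad\text{for all }\omega\text{ and all }i\le d.$$
A family is *predictable* if, for each $\varepsilon>0$, its $\varepsilon$-trees have bounded depth.

Thus an observer who moves forward in time can be surprised only boundedly often. The translates of a periodic signal form a predictable family. So do the indicators of single points.

**Lemma 2.5** Let $\mathcal F$ be predictable.

(i) For each $\varepsilon>0$ there is an integer $D$ with the following property. For every schedule of length $d\ge2$ there are at most $d^D$ causal sequences with values in $[-1,1]$ such that, for each $\omega$ and each $f\in\mathcal F$, one of them, $h$, satisfies $\max_i|f(k_i)-h_i|\le2\varepsilon$.

(ii) Let $R_d$ be the supremum over all schedules of $\mathbb E\sup_{f\in\mathcal F}\big|\sum_{i\le d}\omega_if(k_i)\big|$. Then $R_d=o(d)$.

**Proof.** Partition $[-1,1]$ into $c$ intervals, called cells, of length at most $\varepsilon$. For nonempty $\mathcal G\subset\mathcal F$, let $\operatorname{rk}(\mathcal G,k)$ be the largest depth of an $\varepsilon$-tree in $\mathcal G$ whose times are all at least $k$. This rank is bounded by some $D_0$. It is nondecreasing in $\mathcal G$ and nonincreasing in $k$.

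Call a cell $A$ *heavy* for $(\mathcal G,k)$ if $\mathcal G_A=\{f\in\mathcal G:f(k)\in A\}$ is nonempty and has the same rank at $k$ as $\mathcal G$. Two heavy cells are less than $2\varepsilon$ apart, since otherwise their trees could be joined at time $k$ into a deeper tree. So some point of $[-1,1]$ is within $2\varepsilon$ of every point of every heavy cell. Fix such a point as the forecast for $(\mathcal G,k)$, taking $0$ if there is no heavy cell.

Mark at most $D_0$ indices $i\le d$ and attach a cell $A_i$ to each. These data define a causal sequence as follows. Start with $\mathcal G=\mathcal F$. At an unmarked index, output the forecast for $(\mathcal G,k_i)$. At a marked index, output the midpoint of $A_i$ and replace $\mathcal G$ by $\mathcal G_{A_i}$. There are at most $(cd+1)^{D_0}$ such sequences.

Given $\omega$ and $f$, mark $i$ exactly when the cell of $f(k_i)$ is not heavy, and attach that cell. Then $f$ stays in $\mathcal G$, and each mark lowers the rank. So there are at most $D_0$ marks, which proves (i).

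The maximal form of Azuma's inequality now gives $R_d\le2\varepsilon d+\sqrt{2d\log(2d^D)}$. This proves (ii). $\square$

## 3. Convergence in Spaces with a Uniformly Gâteaux Differentiable Norm

**Lemma 3.1** Let $X$ have a UG norm, let $T:X\to X$ be nonexpansive with $T0=0$, and let $\|u\|\le1$. Put $g(x)=\langle u,Jx\rangle$. Let $\mathcal F_T$ consist of the signals
$$f(k)=\begin{cases}g(T^{k-a}x),&k\ge a,\\0,&k<a,\end{cases}\qquad a\in\mathbb Z,\ \|x\|\le1.$$
Then $\mathcal F_T$ is predictable.

**Proof.** Suppose that there are $\varepsilon$-trees of arbitrarily large depth $d$. Put $K=1/\varepsilon$ and $s=K/d$. Let $\mu$ be the modulus of continuity of $g$ on the ball of radius $K+1$. If $y$ and $y\pm su$ lie in this ball, then
$$\|y\pm su\|^2\le\|y\|^2\pm2sg(y)+2s\mu(s). \tag{3.1}$$

Given a tree, define the causal sequence
$$y_1=0,\qquad y_{i+1}=T^{k_{i+1}-k_i}(y_i+s\omega_iu),$$
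and put $Y=\max_{i\le d}\|y_i\|$. We have $\|y_i\|\le(i-1)s$. By (3.1), the sequence $\|y_i\|^2+2(d-i)s\mu(s)$ is a nonnegative supermartingale. Hence $\mathbb P(Y\ge\delta)\le2K\mu(s)/\delta^2$. Thus $Y\le K$, and $Y\to0$ in probability as $d\to\infty$.

Fix $\omega$, and let $f_\omega$ come from $(a,x)$. For $k_i\ge a$ put $\xi_i=T^{k_i-a}x$. By (3.1),
$$2s\omega_ig(\xi_i-y_i)\le\|\xi_i-y_i\|^2-\|\xi_i-y_i-s\omega_iu\|^2+2s\mu(s).$$
Since $\|\xi_{i+1}-y_{i+1}\|\le\|\xi_i-y_i-s\omega_iu\|$, summation gives
$$2s\sum_{i\le d}\omega_if_\omega(k_i)\le(1+Y)^2+2K\mu(s)+2K\mu(Y).$$
As $\mathbb E\,\omega_ir_i=0$, the left side has expectation at least $2K\varepsilon=2$. The expectation of the right side tends to $1$, a contradiction. $\square$

**Lemma 3.2** Let $\mathcal F$ be predictable. Let $X$ be the completion of the space of polynomials, modulo null vectors, under $|\cdot|=|\cdot|_{\mathcal F}$. Then $X$ has an equivalent UG norm for which multiplication by $\zeta$ is a contraction.

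**Proof.** 1. *A convex function.* Let $(j_m)_{m\ge1}$ take every nonnegative integer value infinitely often. By Lemma 2.5, choose $d_m$ with $R_{d_m}\le d_m/m$, and put $s_m=2^{-m-1}/d_m$. Consider the following moves on $x\in X$.

- A *shift* replaces $x$ by $\zeta x$ and is free.
- A *move of type $m$* adds $\pm s_m\zeta^{j_m}$, with the sign given by a fair coin, and costs $s_m/m$.

A *strategy* makes a bounded number of moves. It chooses each move, and the moment to stop, from the tosses seen so far. Put
$$N(x)=\sup_{\text{strategies}}\mathbb E\big[\,|\text{final position from }x|-\text{total cost}\,\big].$$
For a fixed strategy, the final position is $\zeta^ax+\sum_mM_m$. Here $a$ is the number of shifts and $M_m$ collects the moves of type $m$. Neither depends on $x$.

2. *We have $|x|\le N(x)\le|x|+1$.* Stopping at once gives the lower bound. For the upper bound, fix a strategy and a type $m$. Let each type draw from its own independent sequence of coins, and condition on the sequences of the other types.

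Let $\omega_1,\omega_2,\dots$ be the coins of type $m$, and let $\nu$ be the number used. Let $k_i$ be the number of shifts preceding the $i$-th move of type $m$, continued constantly for $i>\nu$ (with $k_0=0$). Both $k_i$ and the event $\{\nu\ge i\}$ are determined by $\omega_1,\dots,\omega_{i-1}$. By translation invariance,
$$|M_m|=s_m\sup_{f\in\mathcal F}\Big|\sum_{i\le\nu}\omega_if(k_i)\Big|.$$
Split the sum into blocks of length $d_m$, completing the last one. Whether a block is begun is decided before its coins are tossed. Therefore
$$\mathbb E|M_m|\le s_m\big(R_{d_m}\mathbb E\lceil\nu/d_m\rceil+d_m\big)\le\frac{s_m}m\,\mathbb E\nu+2^{-m}.$$
The first term is the expected cost of type $m$. Summing over $m$ proves the upper bound.

3. *Smoothness of $N$.* The function $N$ is a supremum of convex $1$-Lipschitz functions, so it is convex and $1$-Lipschitz. Reversing the coins shows that it is even. Prescribing the first move gives
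$$N(\zeta x)\le N(x),\qquad N(x+s_m\zeta^{j_m})+N(x-s_m\zeta^{j_m})-2N(x)\le2s_m/m.$$
For $e=\zeta^j$, put $\Delta(s)=\sup_x[N(x+se)+N(x-se)-2N(x)]$. By convexity, $\Delta(s)/s$ is nondecreasing for $s>0$. Since $j_m=j$ infinitely often, $\Delta(s)=o(s)$.

4. *The norm.* Define
$$\|x\|=\inf_{\lambda>0}\lambda\big(1+N(x/\lambda)^2\big).$$
The expression under the infimum is jointly convex and positively homogeneous in $(x,\lambda)$. With Steps 2 and 3, this shows that $\|\cdot\|$ is a norm, that $2|x|\le\|x\|\le5|x|$, and that $\|\zeta x\|\le\|x\|$.

If $|x|=1$, the infimum is attained at some $\lambda\in[1/5,5]$, where $N(x/\lambda)\le6$. Using the same $\lambda$ for $x\pm se$, we get
$$\|x+se\|+\|x-se\|-2\|x\|\le60\Delta(5s)+10s^2|e|^2=o(s).$$
The directions $e$ for which the left side is uniformly $o(s)$ form a closed linear subspace, by convexity of the norm. This subspace contains every $\zeta^j$, so it is $X$. $\square$

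**Theorem 3.3** For an arbitrary triple, the following are equivalent.

(i) The triple is acceptable for the class of Banach spaces with a UG norm.

(ii) The requirement of Definition 2.1 holds for all linear contractions on these spaces.

(iii) Condition (H2) holds, and

(P) $\quad|(1-\zeta)P_n|_{\mathcal F}\to0$ for every predictable family $\mathcal F$.

**Proof.** Clearly (i) implies (ii). Assume (ii). The identity of $\mathbb R$ gives (H2). For a predictable $\mathcal F$, take $X$ from Lemma 3.2, let $T$ be multiplication by $\zeta$, and let $u=x_0=1-\zeta$. Since $u$ is in the range of $\mathrm{Id}-T$, we have $z_t=O(t)$. Hence $x_n=(1-\zeta)P_n\to0$ in $X$, which is (P).

Now assume (iii). Testing (P) on the indicators of points gives $\tau_n\to0$, and hence (H1). Let $X,T,u,x_0$ be as in Definition 2.1. After translating and scaling, we may assume that $q=0$ and that $u,x_0$ lie in the unit ball $B$. Then $B$ is $T$-invariant and contains all $x_n$ and $z_t$. Let $g$ and $\mathcal F=\mathcal F_T$ be as in Lemma 3.1, and fix $\varepsilon>0$. Below, $o(1)$ refers to the left endpoint of an interval tending to infinity, uniformly in its right endpoint.

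1. *There is $L$ such that*
$$\frac1L\sum_{j=1}^Lg(T^jx)\le\varepsilon,\qquad x\in B. \tag{3.2}$$
We argue as in [17]. Apply (2.4) to $Tx-z_t=(1-t)(Tx-Tz_t)+t(Tx-u)$. For $t<1/2$ this gives
$$2t\langle u-z_t,J(Tx-z_t)\rangle\le(1-2t)\big(\|x-z_t\|^2-\|Tx-z_t\|^2\big)+4t^2.$$
So the average of $\langle u-z_t,J(T^jx-z_t)\rangle$ over $1\le j\le L$ is at most $2t+2/(tL)$. Moreover, $\langle u-z_t,J(y-z_t)\rangle\to g(y)$ uniformly on $B$ as $t\to0$. Choosing first $t$ and then $L$ proves (3.2).

Choose $0<\delta<\varepsilon$ such that $|g(x)-g(y)|\le\varepsilon$ whenever $x,y\in B$ and $\|x-y\|\le5L\delta$. By (3.2),
$$x\in B,\quad\|x-Tx\|\le5\delta\quad\Longrightarrow\quad g(x)\le2\varepsilon. \tag{3.3}$$
Put $\lambda_n=\gamma_n/(1-\alpha_n)$. Let $\chi_n\in\{0,1\}$ be an integer nearest to $\lambda_n$, and put $\sigma_n=|\lambda_n-\chi_n|$. Call an interval $W$ *short* if $\alpha(W)\le\delta$ and $\sum_W\sigma_n\le\delta$.

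2. *For short intervals $W=[a,b)$,*
$$\sum_{n\in W}\alpha_ng(x_{n+1})\le8\varepsilon\,\alpha(W)+o(1). \tag{3.4}$$
Put $c_n=\sum_{a\le i<n}\chi_i$. Since $\|x_{n+1}-T^{\chi_n}x_n\|\le2\alpha_n+2\sigma_n$, we have $\|x_n-T^{c_n}x_a\|\le4\delta$ for $a\le n\le b$.

Let $f\in\mathcal F$ be given by $f(k)=g(T^{c_b+k}x_a)$ for $k\ge-c_b$, and by $0$ otherwise. Put
$$Q'=\sum_{n\in W}\alpha_n\zeta^{c_b-c_{n+1}},\qquad Q=\sum_{n\in W}\alpha_n\prod_{n<i<b}(\beta_i+\gamma_i\zeta).$$
The left side of (3.4) is at most $\varepsilon\alpha(W)+\langle Q',f\rangle$.

Since $\|\beta_i+\gamma_i\zeta-\zeta^{\chi_i}\|_1\le\alpha_i+2\sigma_i$, we have $\|Q-Q'\|_1\le3\delta\alpha(W)$. By (2.1), $Q=P_b-P_a\prod_{i\in W}(\beta_i+\gamma_i\zeta)$. Hence (P) gives
$$|(1-\zeta)Q|_{\mathcal F}\le|(1-\zeta)P_b|_{\mathcal F}+|(1-\zeta)P_a|_{\mathcal F}=o(1).$$
Let $\bar f=L^{-1}\sum_{j=1}^Lf(\cdot+j)$. Using (3.2), we obtain
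$$\begin{aligned}\langle Q',f\rangle&=\langle Q',\bar f\rangle+\langle Q'-Q,f-\bar f\rangle+\langle Q,f-\bar f\rangle\\&\le\varepsilon\alpha(W)+6\delta\alpha(W)+L|(1-\zeta)Q|_{\mathcal F}.\end{aligned}$$
This proves (3.4).

3. *For all windows $I$,*
$$\sum_{n\in I}\alpha_ng(x_{n+1})\le8\varepsilon+o(1). \tag{3.5}$$
Once $\alpha_n\le\delta/2$, we can cut $I$ into at most $2/\delta+1$ blocks $I'$ with $\alpha(I')\le\delta$. On a block starting at $a'$, put
$$y_{a'}=x_{a'},\qquad y_{n+1}=(1-\lambda_n)y_n+\lambda_nTy_n.$$
Then $\|x_{n+1}-y_{n+1}\|\le2\delta$ for $n\in I'$.

Suppose that $\sum_{a'\le i\le n}\sigma_i\ge3/\delta^2$. Since $\lambda_i(1-\lambda_i)\ge\sigma_i/2$, Theorem 2.2 gives $\|y_{n+1}-Ty_{n+1}\|\le\delta$. Hence $g(x_{n+1})\le2\varepsilon$ by (3.3).

The remaining indices form an initial part of the block on which $\sum\sigma_i<3/\delta^2$. Cut it by alternately taking a maximal short interval, possibly empty, and one index. This produces at most $3/\delta^3+1$ pieces of each kind. The short intervals satisfy (3.4), and each single index contributes $o(1)$. As the number of pieces is bounded in terms of $\delta$, (3.5) follows.

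4. *$x_n\to0$ in norm.* By (2.4),
$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_ng(x_{n+1}).$$
On a window $I=[a,b)$ this yields
$$\|x_b\|^2\le\exp(-\alpha(I))\|x_a\|^2+2\sum_{n\in I}\alpha_ng(x_{n+1})\prod_{n<i<b}(1-\alpha_i).$$
The products increase to $1$ with $n$. So the last sum is a convex combination of the sums (3.5) over the windows $[a',b)\subset I$. Lemma 2.3 completes the proof. $\square$

We do not know whether (iii) implies acceptability on convex sets. It does in the following cases.

**Corollary 3.4** Assume (H2). Each of the following makes a triple acceptable on convex sets for the spaces with a UG norm:

(a) $\|(1-\zeta)P_n\|_1\to0$;

(b) $\limsup\gamma_n<1$ and $\tau_n\to0$.

In particular, if $\limsup\gamma_n<1$, then (H2) and $\tau_n\to0$ are necessary and sufficient, both for this class and for the uniformly smooth spaces.

**Proof.** Replace $B$ by $B\cap C$ in the last proof. The whole space was needed only to make $\mathcal F$ predictable in Step 2. Under (a), which also gives (H1), use the family of all signals instead.

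Under (b), there is $c>0$ with $\sigma_n\ge c\gamma_n$ for large $n$. On a short interval we then have $\sum\gamma_n\le\delta/c$. So (2.3) gives $\alpha(W)=o(1)$, and (3.4) is immediate. $\square$

Conditions (H2) and $\alpha_n=o(\gamma_n)$ imply $\tau_n\to0$. Thus (b) contains [1, Theorem 3.2] and settles the case $\gamma_n\to0$. In Sangago's counterexample [16], $\alpha_n=\gamma_n$ and $\tau_n\to1/2$.

The next result uses both directions of Theorem 3.3. Let $\eta_0=1$, and let $\eta_1,\eta_2,\dots$ be independent nonnegative random variables of mean $1$. Put
$$Z_n=\eta_0+\dots+\eta_n,\qquad\alpha_n=\eta_{n+1}/Z_{n+1},\qquad\beta_n=0.$$

**Corollary 3.5** For the class of spaces with a UG norm, this triple is

(i) almost surely acceptable if $\eta_n\le M_n$ for nondecreasing constants $M_n=n^{o(1)}$;

(ii) almost surely not acceptable if $0<a<1$ and $\eta_n$ equals $n^a$ with probability $n^{-a}$ and $0$ otherwise.

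**Proof.** In both cases Kolmogorov's strong law gives $Z_n/n\to1$. Since $\prod_{k<n}(1-\alpha_k)=1/Z_n$, condition (H2) holds. Also,
$$\langle(1-\zeta)P_n,f(n+\cdot)\rangle=\frac1{Z_n}\sum_{k=0}^n\eta_k\big(f(k)-f(k-1)\big). \tag{3.6}$$

(i) Fix positive integers $c,D$ and put $m=\lceil n^{1/(D+2)}\rceil$. Consider words whose letters are the multiples of $1/c$ in $[-1,1]$. Let $\mathcal W_n$ consist of the initial segments of length $n$ of concatenations that use at most $m^D$ different words of length $m$. Then
$$\log|\mathcal W_n|=O\big(m^{D+1}+(n/m)\log m\big)=O\big(n^{1-1/(D+2)}\log n\big).$$
For $h\in\mathcal W_n$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_{k=1}^n(\eta_k-1)h_k\Big|>n/c\Big)\le2\exp\big(-2n/(cM_n)^2\big).$$
Almost surely, for all $c,D$, none of these events occurs for large $n$.

Let $\mathcal F$ be predictable. Apply Lemma 2.5(i) with $\varepsilon=1/c$, the schedule $1,\dots,m$ and a fixed $\omega$. For a suitable $D$, every $f\in\mathcal F$ is within $3/c$ on $[1,n]$ of a word in $\mathcal W_n$. Since $\sum_{k\le n}|\eta_k-1|=O(n)$ and $c$ is arbitrary,
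$$\sup_{f\in\mathcal F}\Big|\sum_{k\le n}(\eta_k-1)f(k)\Big|=o(n).$$
We may therefore replace $\eta_k$ by $1$ in (3.6). The sum then telescopes, and (P) follows.

(ii) Fix an integer $r>2/a$. For $N$ a power of $2$, let $E_N=\{k\in(N,2N]:\eta_k\ne0\}$.

The probability that $E_N$ contains a sumset $A+B$ with $|A|=|B|=r$ and $r^2$ distinct sums is at most $N^{2r-ar^2}$. Given $A$, any $r^3$ integers contain such a set $B$, by greedy selection. So almost surely, for large $N$, no $r$ points lie in $r^3$ translates of $E_N$.

A fixed $r$-point set has a translate in $E_N$ with probability at most $N^{1-ar}$. Hence we can almost surely choose large $N_1<N_2<\cdots$ such that no $r$-point subset of $E_{N_i}$ has a translate in $E_{N_j}$ for $j>i$.

Let $\mathcal F$ consist of the indicators of all translates of these sets. In an $\varepsilon$-tree of depth $d\ge r$, the leaves with $\omega_1=\dots=\omega_r=1$ are $2^{d-r}$ distinct signals, all equal to $1$ at the same $r$ distinct times. Thus $2^{d-r}<r^3$, and $\mathcal F$ is predictable.

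Finally, $Z_{2N}^{-1}\sum_{k\in E_N}\eta_k\to1/2$. The sum $\sum_{k\in E_N}\eta_{k+1}$ has expectation at most $N^{1-a}$, so it is almost surely $o(N)$ along the powers of $2$. By (3.6), condition (P) fails. $\square$

## 4. Convergence in Arbitrary Banach Spaces

Without smoothness, the place of (P) is taken by the following condition.

(S) For every $\varepsilon>0$ there is $K$ such that each window $I$ carries a sequence $(t_n)_{n\in I}$ in $[0,1]$ that changes value at most $K$ times and satisfies
$$\sum_{n\in I}\gamma_n|\tau_n-t_n|\le\varepsilon.$$

Under (H2), only finitely many windows start before a given index. It is therefore enough to check (S) far out. We use the metric
$$\rho(s,t)=\frac{|s-t|}{\max(s,t)}=1-\exp(-|\log(s/t)|),\qquad s,t\in(0,1].$$

**Lemma 4.1** Let $(t_n)$ be a finite sequence in $(0,1]$ with $\sum\rho(t_n,t_{n+1})\le V$, and let $0<\delta\le1/2$. There is a sequence $(t_n')$ in $(0,1]$ with at most $V/\delta$ changes and $|t_n-t_n'|\le2\delta t_n$.

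**Proof.** Start with the same first term. Put $t_n'=t_{n-1}'$ if $\rho(t_n,t_{n-1}')\le\delta$, and $t_n'=t_n$ otherwise. Each change uses more than $\delta$ of the sum. $\square$

**Theorem 4.2** For an arbitrary triple, the following are equivalent.

(i) The triple is acceptable on convex sets for the class of all Banach spaces.

(ii) The triple is acceptable for the class of all Banach spaces.

(iii) Conditions (H2) and (S) hold, and $\tau_n\to0$.

**Proof.** Clearly (i) implies (ii).

1. *(iii) implies (i).* Put $z_0=q$, $w_t=Tz_t$ and $M=\sup_t\|u-w_t\|<\infty$. Let
$$E_n(t)=\|x_n-\tau_nu-(1-\tau_n)w_t\|.$$
By (1.2), $\|x_n-z_t\|\le E_n(t)+M|\tau_n-t|$. By (1.3) and (2.2),
$$x_{n+1}-\tau_{n+1}u-(1-\tau_{n+1})w_t=\beta_n\big(x_n-\tau_nu-(1-\tau_n)w_t\big)+\gamma_n(Tx_n-w_t).$$
Hence
$$E_{n+1}(t)\le(1-\alpha_n)E_n(t)+M\gamma_n|\tau_n-t|. \tag{4.1}$$
Also $|E_n(t)-E_n(t')|\le\|w_t-w_{t'}\|$.

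On a window $I=[a,b)$, take $(t_n)$ from (S). After truncation we may assume that $t_n\le\tau^*:=\max_I\tau_n$. Applying (4.1) with $t=t_n$ gives
$$E_b(0)\le\exp(-\alpha(I))E_a(0)+M\varepsilon+(K+2)\sup_{t,t'\le\tau^*}\|w_t-w_{t'}\|.$$
The last term tends to $0$ as $a\to\infty$. By Lemma 2.3, $E_n(0)\to0$, so $x_n\to q$.

It remains to show that (ii) implies (iii). We know that (H2) and $\tau_n\to0$ are necessary. Assume both, and suppose that (S) fails for some $\varepsilon\in(0,1)$.

2. *A mapping attached to one window.* Fix $\kappa\in(0,1]$. Choose a window $I=[a,b)$ on which the approximation in (S) is impossible with at most $12/(\varepsilon\kappa)$ changes. Take it so far out that $a\ge1/\kappa$, and that $\tau_n\le\kappa/2$ and $\alpha_n\le1/2$ on $I$.

Choose $0<\theta<\kappa/2$ with $\theta(b-a)\le\varepsilon/4$. Let $\hat t$ be the point of $[\theta,\kappa/2]$ nearest to $t$. The pseudometric $D(s,t)=\kappa\rho(\hat s,\hat t)$ on $[0,1]$ satisfies
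$$D\le\kappa,\qquad sD(s,t)\le|s-t|. \tag{4.2}$$
On $\ell^\infty([0,1]\times\{-1,1\})$ define $u(s,\pm1)=\pm1$ and
$$(Tx)(s,\pm1)=\inf_{t\in[0,1]}\Big[D(s,t)+\max\{x(t,1)-t,\ x(t,-1)+t\}\Big].$$
This mapping is nonexpansive, and $\|T0\|\le1$. If $v$ depends only on the first coordinate, then
$$T(\lambda u+v)=\inf_t\big[D(\cdot,t)+v(t)+|\lambda-t|\big]. \tag{4.3}$$

Take $v=(1-\lambda)D(\lambda,\cdot)$. By (4.2) and the triangle inequality, the infimum is attained at $t=\lambda$. Therefore
$$w_\lambda=D(\lambda,\cdot),\qquad z_\lambda=\lambda u+(1-\lambda)w_\lambda.$$
Put $q=D(0,\cdot)$. Then $\|q\|\le\kappa$ and
$$\|z_\lambda-q\|\le2\lambda+D(\lambda,0),\qquad D(\lambda,0)=0\ \text{ for }\lambda\le\theta. \tag{4.4}$$

3. *If $x_0=u$, then $\|x_b\|\ge\varepsilon/30$.* By (4.3), $x_n=\tau_nu+v_n$, where $v_0=0$ and
$$v_{n+1}=\beta_nv_n+\gamma_n\inf_t\big[D(\cdot,t)+v_n(t)+|\tau_n-t|\big]\ge0.$$
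Put $c_n(t)=|\hat\tau_n-\hat t|\le|\tau_n-t|$. Define $\Pi_n=\prod_{a\le i<n}(1-\alpha_i)$, $V_a=0$ and
$$V_{n+1}(s)=\inf_t\big[\tfrac12D(s,t)+V_n(t)+\gamma_nc_n(t)\big].$$
Both $V_n$ and $c_n$ are $\frac12$-Lipschitz for $D$. Hence $\Pi_nV_n+c_n$ is $1$-Lipschitz. If $v_n\ge\Pi_nV_n$, it follows that
$$v_{n+1}\ge\beta_n\Pi_nV_n+\gamma_n(\Pi_nV_n+c_n)\ge\Pi_{n+1}(V_n+\gamma_nc_n)\ge\Pi_{n+1}V_{n+1}.$$
By induction, $v_b\ge\Pi_bV_b\ge\exp(-2)V_b$.

Suppose that $V_b(s)<\varepsilon/4$ for some $s$. Unfolding the recursion gives a sequence $(t_n)_{n\in I}$ with
$$\sum\rho(\hat t_n,\hat t_{n+1})\le1/\kappa,\qquad\sum_{n\in I}\gamma_n|\tau_n-\hat t_n|\le\varepsilon/4+\theta(b-a)\le\varepsilon/2.$$
By (2.3), $\sum_I\gamma_n\hat t_n\le3$. Lemma 4.1 with $\delta=\varepsilon/12$ now gives a sequence with at most $12/(\varepsilon\kappa)$ changes and total error at most $\varepsilon$. This contradicts the choice of $I$. So $V_b\ge\varepsilon/4$, and $\|x_b\|\ge\varepsilon/30$.

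4. *One mapping for infinitely many windows.* Carry out Steps 2 and 3 for $\kappa=1/j$, $j\ge1$, obtaining windows $[a_j,b_j)$. On the $\ell^\infty$-sum of the spaces, take the product mapping, and let $u$ and $q$ have the components constructed above.

By (4.2) and (4.4), $z_\lambda\to q$ in norm. However, $b_j\to\infty$ and $\|x_{b_j}-q\|\ge\varepsilon/30-1/j$. Thus (ii) fails. $\square$

The sequence in Step 4 has no limit at all. In each component, $w_{\tau_n}=w_0$ for large $n$, so (4.1) shows that $x_n\to q$ componentwise.

**Corollary 4.3** Let $\alpha_n>0$ satisfy (H1) and (H2), and let $\beta_n\to\beta\in[0,1)$.

(i) If $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^2)$, the triple is acceptable on convex sets for the class of all Banach spaces.

(ii) If $n\alpha_n\to0$, it is not acceptable for that class.

**Proof.** (i) We have $\alpha_{n+1}/\alpha_n\to1$, so (2.2) gives $\tau_n\sim t_n:=\alpha_n/(1-\beta)$. On far windows, $\sum\gamma_n|\tau_n-t_n|=o(1)$, while $\sum t_n$ and $\sum\rho(t_n,t_{n+1})$ are bounded. Lemma 4.1 gives (S).

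(ii) There is $c>0$ with $\gamma_n\ge c$ for large $n$, so (2.2) gives $n\tau_n\to0$. Suppose that (S) holds, and let $K$ correspond to $\varepsilon=1/4$. Given $\eta>0$, use (2.3) to choose a far window on which $\tau_n\le\eta/n$ and $\sum\gamma_n\tau_n\ge1/2$.

If $t_n=t$ on a subinterval of length $\ell$, then $c\ell t\le3$. On that subinterval,
$$\sum\gamma_n\min(\tau_n,t)\le\sum_{i=1}^{\ell}\sqrt{\frac{3\eta}{c\ell i}}\le2\sqrt{3\eta/c}.$$
Hence $1/2\le1/4+2(K+1)\sqrt{3\eta/c}$, which is false for small $\eta$. $\square$

The sequence $\alpha_n=1/((n+3)\log(n+3))$ satisfies (H1), (H2), (W1), (R1) and (X1). Part (ii) applies to it with $\beta_n=0$ and with $\beta_n=1/2$. So smoothness cannot be removed from the theorem of [17] or from [1, Theorem 3.2], even when Browder's curve is known to converge.
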